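# Universality and undecidability of the generalized Newton method for absolute value equations associated with circular cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the generalized Newton method for $Ax+B|x|=b$, where the absolute value is taken with respect to a product of circular cones of angle $\theta$. Put $q=\sigma_{\max}(B)/\sigma_{\min}(A)$. The method is well defined for $q<1$ and globally convergent for $q<1/3$. We show that its global convergence has no computable characterization. Let $\tan\theta$ be rational and $1/2<s\le1$. On a suitable fixed product of cones, no algorithm decides, for rational $A,B$ with $q<s$, whether the method converges for all right-hand sides, starting points and choices of generalized Jacobians. For a given right-hand side, undecidability holds whenever $s>1/(1+2|\cos2\theta|)$, however the Jacobians are chosen. It therefore begins exactly at $1/3$ if narrow cones are allowed. In both ranges of $s$, every polynomial self-map of a cube is reproduced exactly by the Newton iterates of a suitable equation, from an open set of starting points. Cones of dimension at most three suffice throughout.

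**Keywords:** Absolute value equations; Circular cone; Generalized Newton method; Global convergence; Undecidability

## 1. Introduction

This paper concerns the absolute value equation associated with circular cones (CCAVE)

$$Ax+B|x|=b,\qquad A,B\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1}$$

Here $0<\theta<\pi/2$ and $\mathcal L_\theta=\mathcal L_\theta^{n_1}\times\dots\times\mathcal L_\theta^{n_r}$, where

$$\mathcal L^{m}_\theta=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{m-1}:\ \|\bar x\|\le x_1\tan\theta\}.$$

The absolute value is $|x|=2\Pi_{\mathcal L_\theta}(x)-x$, where $\Pi$ denotes the projection. Blocks of dimension one carry the ordinary absolute value, and $\theta=\pi/4$ gives second-order cones. The generalized Newton method for (1) is

$$x^{k+1}=(A+BV^k)^{-1}b,\qquad V^k\in\partial|x^k|, \tag{2}$$

where $\partial$ is Clarke's generalized Jacobian. Any sequence satisfying (2) is called a *Newton sequence*. We write

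$$q(A,B)=\sigma_{\max}(B)/\sigma_{\min}(A).$$

The method is due to Mangasarian [11] for ordinary absolute value equations. It was extended to second-order cones by Hu, Huang and Zhang [9] and to circular cones by Miao, Yang and Hu [12]. The latter proved that it is well defined when $q(A,B)<1$ and convergent under further conditions. Other sufficient conditions are given in [1,6,13] and surveyed in [7]. Cycling examples appear in [2,5]. The natural goal of this line of work is a condition on $A$ and $B$ that is both necessary and sufficient for global convergence.

For ordinary absolute value equations, with the Jacobians given by the signs of $x^k$, such a condition exists. There are finitely many Jacobians, so the method either terminates or cycles. Whether some $b$ produces a cycle can be decided by examining finitely many systems of linear inequalities.

We show that for circular cones the goal cannot be reached, even among the uniquely solvable equations on which [12] shows the method to be well defined. There are three results. The first two assume that $\tan\theta$ is rational.

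* **All right-hand sides** (Theorem 5.3). Let $1/2<s\le1$. On a fixed product of cones, it is undecidable whether a rational pair with $q(A,B)<s$ has the property that all Newton sequences converge for all $b$.
* **A given right-hand side** (Theorem 5.1). Let $1/(1+2|\cos2\theta|)<s\le1$. On a fixed product of cones, global convergence is undecidable for rational triples $(A,B,b)$ with $q(A,B)<s$, under every rule for choosing $V^k$. The lower limit tends to $1/3$ as $\theta\to0$, and for $q<1/3$ the method always converges.
* **Universality** (Theorem 4.1). For any $\theta$, and $s$ in either range, every polynomial self-map of a cube is simulated exactly by (2) for some equation with $q(A,B)<s$, from an open set of starting points.

The mechanism comes from the curvature of the cone. The generalized Jacobian has a tangential eigenvalue that is a saturated quotient of two coordinates. One Newton step can therefore store a number, and the next can retrieve it with arbitrary amplification. A cycle of the method serves as a clock. The main difficulty is the quantifier over $b$, since a change of $b$ can alter every part of such a machine. We overcome it by arranging that the clock keeps running only if the relevant components of $b$ vanish exactly.

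Several ingredients are borrowed. The simulation of Turing machines by piecewise affine maps and saturated networks goes back to [10,14]. Blondel, Bournez, Koiran and Tsitsiklis [3] combined it with Hooper's theorem [8] to obtain undecidability of global properties. One of our clocks is the familiar two-cycle of Newton's method on an S-shaped function. The other is the cyclic example of Griewank, Bernt, Radons and Streubel [5], and our analysis of it uses the largest-entry sign argument found in [13]. For complex polynomials, undecidability of Newton basins is known in the real-number model [4]. Our results concern rational data and the Turing model.

Section 2 collects preliminary facts. Section 3 turns the generalized Jacobian into a computing element. Universality is proved in Section 4 and undecidability in Section 5. Section 6 contains concluding remarks.

## 2. Preliminaries

Throughout, $T=\tan\theta$, $\gamma=\cos2\theta$ and $\operatorname{sat}(u)=\min\{1,\max\{0,u\}\}$.

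For a single circular cone $K$, we have $|x|=x$ on $K$ and $|x|=-x$ on $-K^*$. At the remaining points, the projection formula [15] gives, with $u=\bar x/\|\bar x\|$,

$$|x|=\big(\gamma x_1+\sin2\theta\,\|\bar x\|,\ (\sin2\theta\,x_1-\gamma\|\bar x\|)u\big).$$

The Jacobian at these points is

$$\begin{pmatrix}\gamma&\sin2\theta\,u^{\top}\\ \sin2\theta\,u&-\gamma I+\sin2\theta\,\dfrac{x_1}{\|\bar x\|}(I-uu^{\top})\end{pmatrix}. \tag{3}$$

The *standard rule* takes $V=I$ on $K\setminus\{0\}$ and $V=-I$ on $-K^*\setminus\{0\}$, block by block. Its choice at $0$ will not matter.

The map $|\cdot|$ is nonexpansive and positively homogeneous. Hence $\|V\|\le1$ and $Vx=|x|$ for all $V\in\partial|x|$, and multiplying a block by a positive number does not change its Jacobians. Also $|x|_\theta=|-x|_{\pi/2-\theta}$. Thus replacing $(A,x)$ by $(-A,-x)$ exchanges the angles $\theta$ and $\pi/2-\theta$.

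We write all equations as linear equations in $x$ and $y$, where $y$ stands for $|x|$. A Newton sequence satisfies the same linear equations, with

$$y^{k+1}=V^kx^{k+1}=|x^k|+V^k(x^{k+1}-x^k). \tag{4}$$

For a bounded sequence, put $\operatorname{osc}(x)=\limsup_{k,l\to\infty}\|x^k-x^l\|$. By (4), in every block,

$$\operatorname{osc}(y)\le3\operatorname{osc}(x). \tag{5}$$

The next facts are standard (cf. [1,9,12]).

**Lemma 2.1.** *If $q=q(A,B)<1$, then (1) has a unique solution $x^*$. Newton sequences are well defined and bounded, and a convergent one has limit $x^*$. If $q<1/3$, all of them converge.*

*Proof.* The map $x\mapsto A^{-1}(b-B|x|)$ is a contraction, and $\sigma_{\min}(A+BV)\ge\sigma_{\min}(A)-\sigma_{\max}(B)$. By (4), the limit of a Newton sequence solves (1). Also by (4), the errors $e^k=x^k-x^*$ satisfy $\|e^{k+1}\|\le q(\|e^{k+1}\|+2\|e^k\|)$. ∎

A Turing machine is *immortal* if it runs forever from some configuration, where arbitrary infinite tape contents are allowed. Otherwise it is *mortal*. Hooper [8] proved that immortality is undecidable. The following lemma adapts the encodings of [3,10] so that their size does not depend on the machine.

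**Lemma 2.2.** *From a Turing machine $M$ one can compute maps $f:[0,1]^8\to[0,1]^8$ and $\varphi:[0,1]^8\to\mathbb R$ with the following properties. They are built from rational affine functions, sums, maxima and minima, by expressions whose shape is independent of $M$.*

1. *If $M$ is immortal, there is $t$ with $\varphi(f^n(t))<0$ for all $n\ge0$.*
2. *If there is $t$ with $\varphi(f^n(t))\le0$ for all $n\ge0$, then $M$ is immortal.*
3. *From a finite input of $M$ one can compute a rational $t$ such that $\varphi(f^n(t))<0$ for all $n$ if $M$ does not halt on it, and $\varphi(f^n(t))>0$ for some $n$ if it does.*

*Proof.* Fix an interpreter $\mathcal U$ with three binary tapes. Tape 1 holds the tape of $M$ and tape 2 its state, in words of fixed length. We let every such word denote some symbol or state. Tape 3 holds the transition table and workspace.

Suppose that $\mathcal U$ is started with the table on tape 3 and arbitrary contents on the other tapes. It halts if the current configuration of $M$ is halting. Otherwise it performs one step of $M$, places its heads at the current words, and idles. This takes fewer than $N$ steps, with $N$ computable from $M$.

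Encode a half-tape $(a_1,a_2,\dots)$ by $\sum_i(2a_i+1)5^{-i}$. This number is interior to $I_{a_1}$, where $I_a=[(2a+1)/5,(2a+2)/5]$. Pushing a digit $a$ is the affine bijection $u\mapsto(u+2a+1)/5$ from $[0,1]$ onto $I_a$, and popping is its inverse. Encode the control states of $\mathcal U$ by the midpoints of disjoint closed subintervals of $[0,1]$. The eight coordinates are the control state, six half-tapes and a timer $z$.

We use two kinds of cells in the cube.

* For each nonhalting combination of a control state and six leading digits, take the product of the corresponding intervals with $\{z\le1-2/(3N)\}$. On this cell an affine map performs one step of $\mathcal U$ and adds $1/N$ to $z$.
* On the reset cell $\{z\ge1-1/(3N)\}$, an affine map restores the initial control state and tape 3, and sets $z=0$.

The cells are closed and disjoint, and their number is fixed. Write a cell $E$ as $\{\varphi_E\le0\}$, where $\varphi_E$ is the maximum of its defining affine constraints, and let $g_E$ be its affine map. Define, componentwise,

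$$\varphi=\min_E\varphi_E,\qquad f=\operatorname{sat}\Big(\max_E\big(g_E-L\max\{\varphi_E,0\}\big)\Big).$$

For a computable, sufficiently large $L$, we have $f=\operatorname{sat}(g_E)$ on each $E$.

An encoded run started with $z=0$ satisfies the constraints of its current cell strictly until $\mathcal U$ halts. At that time it lies in no cell. This proves 1 and 3.

For 2, decode any $u\in[0,1]$ by popping digits for as long as possible and padding with zeros. Decoding commutes with pushing and popping. An orbit that stays in the cells reaches the reset cell. From then on it decodes to an infinite sequence of complete runs of $\mathcal U$, and hence to an infinite run of $M$. ∎

## 3. The generalized Jacobian as a computing element

From now on $K=\mathcal L_\theta^3$. Define the linear map

$$U(\alpha,\beta)=\Big(\beta\cot\theta-\frac{\alpha}{\sin\theta\cos\theta},\ \beta,\ 0\Big).$$

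**Lemma 3.1.** *Let $x\in\mathbb R^3$ and $V\in\partial|x|$.*

1. *If $V_{11}>\gamma$, then $x\in K$. If $V_{11}<\gamma$, then $x\in-K^*$.*
2. *Let $x=U(\alpha,\beta)$ with $\beta>0$. Then $x\in K$ exactly when $\alpha\le0$, and $x\in\operatorname{int}K$ exactly when $\alpha<0$. For every $x'\in\mathbb R^3$,*
$$(x'-Vx')_3=2\operatorname{sat}(\alpha/\beta)\,x_3'.$$

*Proof.* The $(1,1)$ entry of the Jacobian equals $1$, $\gamma$ and $-1$ on the three open regions. This gives 1.

In 2, we have $x\in K$ for $\alpha\le0$, $x\in-K^*$ for $\alpha\ge\beta$, and $x$ lies in neither cone otherwise. The third row of (3) at $x$ is $(0,0,1-2\alpha/\beta)$. It agrees with the third row of $I$ at $\alpha=0$ and with that of $-I$ at $\alpha=\beta$. So the formula holds for every element of $\partial|x|$. ∎

### 3.1. Networks

A *network* is a cyclic list of layers $0,\dots,D-1$ of *gates*. A gate $g$ outputs $\operatorname{sat}(\alpha_g/\beta_g)$, where $\alpha_g$ and $\beta_g$ are affine functions of the outputs of the preceding layer. The network *computes* $f$ if, for every input $t\in[0,1]^d$ to layer $0$, all denominators are positive and layer $D-1$ outputs $f(t)$.

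An *alarm for $\varphi$* is an additional gate in layer $D-1$ with numerator $\varphi(t)$ and denominator $1$. No other gate uses its output.

**Lemma 3.2.** *Let $f:[0,1]^d\to[0,1]^d$ and $\varphi$ be built from affine functions by sums, products, maxima and minima. For every sufficiently large $D$, some network of depth $D$ computes $f$ and has an alarm for $\varphi$. For the maps of Lemma 2.2, all denominators can be $1$, the weights are computable and rational, and the layer sizes are independent of $M$.*

*Proof.* Every intermediate quantity is bounded, so it can be carried through a layer as an affine function of an output. Sums are absorbed in the affine functions. Maxima and minima follow from $\max\{u,0\}=L\operatorname{sat}(u/L)$ for large $L$.

A bounded quotient with positive denominator is an affine function of one gate output. To form $uv$, choose $L>\max|v|$, compute $r=1/(v+L)$, and then compute $u/r-Lu$. Identity layers increase the depth. ∎

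### 3.2. Two clocks

A clock has a period $p$ and *pulses* $\chi_j$, $j\in\mathbb Z_p$, which are linear functions of $x-y$ on its blocks. It *ticks at time $k$* if

$$\chi_k^k=\mu_k>0,\qquad \chi_j^k=0\quad(j\not\equiv k).$$

Subscripts denoting phases are read modulo $p$.

Each clock receives a feedback $\varepsilon\ell$, where $\ell$ is a linear function of the variables $x,y$ of the other blocks. Each also has a critical gain $a_*<1$. We always choose its gain $a$ with $a_*<a\le a_*+\varepsilon^2$.

The constants in $O(\cdot)$, and those denoted by $C$, depend only on $\theta$, $p$ and the network. They are independent of $\varepsilon$, $b$ and the Newton sequence. We take $\varepsilon>0$ sufficiently small in terms of them.

**The wedge clock.** Let $\theta<\pi/4$ and $p=2$. Take one two-dimensional block, with $x=(\xi_0,\xi)$ and $y=(\eta_0,\eta)$. Its equations are

$$\xi_0=1,\qquad \xi+a\eta=\varepsilon\ell. \tag{6}$$

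Define the pulses by $x-y=\chi_1(T,-1)+\chi_0(T,1)$.

Suppose that $\xi_0^k=1$. If $|\xi^k|<T$, then $\chi^{k+1}=0$. If $\pm\xi^k\ge T$, only one pulse can be nonzero at time $k+1$: it is $\chi_1$ for the upper sign and $\chi_0$ for the lower sign. Let $\mu$ be its value and put $\zeta=\mp\xi^{k+1}$. From (3), (6) and $\sin2\theta=T(1+\gamma)$,

$$\mu=\kappa(1+\gamma)(T+\zeta),\qquad (1+a)\zeta=a\mu\mp\varepsilon\ell^{k+1}. \tag{7}$$

Here $\kappa\in[0,1]$, and $\kappa=1$ if $|\xi^k|>T$. When $\kappa=1$ and $\ell^{k+1}=0$, this gives

$$\zeta=\lambda T,\qquad\lambda=\frac{a(1+\gamma)}{1-a\gamma}.$$

We set $a_*=1/(1+2\gamma)$, so that $1<\lambda=1+O(\varepsilon^2)$.

**The ring clock.** Let $\theta$ be arbitrary and $p\ge5$. Take $p$ one-dimensional blocks $\rho_j$, and let $(Z\rho)_j=\rho_{j-1}$. The equations and pulses are

$$\rho-aZy=c+\varepsilon(I-aZ)\ell,\qquad \chi=\rho-y, \tag{8}$$

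where $c,\ell\in\mathbb R^p$. Define $a_*$ by $\sum_{m=1}^{p-1}a_*^m=1$. It tends to $1/2$ as $p\to\infty$. For this clock put $\lambda=2a/(1+a^p)$, so that again $1<\lambda=1+O(\varepsilon^2)$.

With $h=(I-aZ)^{-1}c+\varepsilon\ell$, equation (8) reads $\rho=h-(I-aZ)^{-1}aZ\chi$. If only the pulse $\chi_k^k=\mu_k$ is nonzero at time $k$, then

$$\rho^k_{k+m}=h^k_{k+m}-\frac{a^m\mu_k}{1-a^p},\qquad 1\le m\le p. \tag{9}$$

In particular, suppose that $\rho_k^{k-1}<0$, that the other entries of $\rho^{k-1}$ are positive, and that $h_k^k=1$. Then $\mu_k=2\rho_k^k$, and

$$\mu_k=\frac{2(1-a^p)}{1+a^p},\qquad \rho^k_{k+m}=h^k_{k+m}-\lambda a^{m-1}. \tag{10}$$

### 3.3. The equation of a network

Take a network of even depth $D$, together with either the wedge clock or the ring clock with $p=D$. Give each gate $g$ a three-dimensional block $x_g$, and call $o_g=(x_g-y_g)_3$ its *signal*.

For a gate in layer $i$, form $\hat\alpha_g$ and $\hat\beta_g$ from $\alpha_g$ and $\beta_g$ by replacing the preceding outputs by their signals and the constant $1$ by $\chi_i$. The equation of the gate is

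$$x_g=c_g+\sum_{j\in\mathbb Z_p}\chi_jv_{g,j}+\varepsilon U(\hat\alpha_g,\hat\beta_g). \tag{11}$$

Here $c_g$ is a block of the right-hand side. The vectors $v_{g,j}$ are chosen as follows.

* At the *storing* phase $j\equiv i$, take $v_{g,j}=0$.
* At the *reading* phase $j\equiv i+1$, take $v_{g,j}=(\cot\theta,0,\tfrac12)$. For an alarm, take $e_1=(1,0,0)$ instead.
* At the other, *resting*, phases, take $v_{g,j}=e_1$.

The reading and resting vectors lie in $\operatorname{int}K$. Section 5.2 will change some resting vectors.

Let $x_G$ collect the gate blocks. Multiply both $x_G$ and the equations (11) by $\sqrt\varepsilon$. This preserves Newton sequences and produces a CCAVE with

$$A=I+O(\sqrt\varepsilon),\qquad q(A,B)=a_*+O(\sqrt\varepsilon). \tag{12}$$

We continue to calculate in the unscaled variables. If all $c_g$ vanish, then (11) and $\|y_G^k\|\le\|x_G^k\|$ give

$$\|x_G^k\|\le C\|\chi^k\|\qquad(k\ge1). \tag{13}$$

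**Lemma 3.3.** *Let $g$ be a gate in layer $i$ with $c_g=0$. Suppose that the clock ticks at times $k\equiv i$ and $k+1$. Suppose also that the signals of the preceding layer at time $k$ equal $\mu_kt$, where $\beta_g(t)>0$. Then*

$$x_g^k=\varepsilon\mu_kU(\alpha_g(t),\beta_g(t)).$$

*If $g$ is not an alarm, then $o_g^{k+1}=\mu_{k+1}\operatorname{sat}(\alpha_g(t)/\beta_g(t))$.*

*Proof.* The first formula is (11). At time $k+1$ the third coordinate of $x_g$ is $\mu_{k+1}/2$. Apply Lemma 3.1. ∎

The simulation is thus exact, whatever the pulse heights and the choices of Jacobians.

## 4. Universality of the generalized Newton method

**Theorem 4.1.** *Let $0<\theta<\pi/2$ and*

$$\min\Big\{\frac12,\ \frac1{1+2|\cos2\theta|}\Big\}<s\le1.$$

*Let $f:[0,1]^d\to[0,1]^d$ be built from affine functions by sums, products, maxima and minima. Then there are a CCAVE with all $n_i\le3$ and $q(A,B)<s$, a nonempty open set $\Omega$, an integer $D$, and an affine map $\pi$ with the following property. For every Newton sequence starting in $\Omega$, the points $t^n=\pi(x^{2+nD})$ lie in $[0,1]^d$ and satisfy*

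$$t^{n+1}=f(t^n)\qquad(n\ge0).$$

*Every point of $[0,1]^d$ occurs as $t^0$.*

*Proof.* By the symmetry in Section 2, assume that $\theta\le\pi/4$. Take a network for $f$ whose first three layers are identities, and a clock with $a_*<s$. Set $\ell=0$ and all $c_g=0$. For the ring, set $c=(1-a)\mathbf1$, so that $h=\mathbf1$. By (12), $q(A,B)<s$ for small $\varepsilon$.

The set $\Omega$ restricts only the clock. For the wedge, require $\xi_0>0$ and $\xi>T\xi_0$. For the ring, require $\rho_1<0$ and all other $\rho_j>0$. By (7) or (10), the clock then ticks at every time $k\ge1$, with a constant height $\mu$.

Lemma 3.3, applied to layer 1, shows that its signals at time 2 are $\mu t^0$ for some $t^0\in[0,1]^d$. Repeated application shows that they are $\mu f^n(t^0)$ at time $2+nD$. At that time the gates of layer 2 equal $\varepsilon\mu U(f^n(t^0)_g,1)$. Their first coordinates determine $\pi$.

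Finally, starting the gates of layer 0 at $U(t_g,1)$ gives $t^0=t$, by Lemma 3.1. ∎

**Remark 4.2.** Take $f(t)=4t(1-t)$. Start layer 0 at $U(1/2,1)$ and the other gates at $e_1$. Near this start, $x^0\mapsto t^0$ is smooth with nonzero derivative. Almost every orbit of $f$ is dense in $[0,1]$. So for almost every start in an open set, the Newton sequence has a continuum of limit points, although the equation has a unique solution.

## 5. Undecidability of global convergence

In this section $T$ is rational. Given a machine $M$, we take $f$ and $\varphi$ from Lemma 2.2 and the network with alarm from Lemma 3.2. We choose $a$ and $\sqrt\varepsilon$ rational.

All constants below arise from finitely many explicit estimates and can be bounded computably in terms of the weights. Hence a suitable $\varepsilon$, and with it the rational equation, can be computed from $M$. The product of cones does not depend on $M$.

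### 5.1. A given right-hand side

**Theorem 5.1.** *Let $\tan\theta$ be rational and $1/(1+2|\cos2\theta|)<s\le1$. There is a fixed product of cones of dimensions two and three on which the following hold for rational equations with $q(A,B)<s$.*

1. *It is undecidable whether the method converges from every starting point. This is true when all choices of $V^k$ are allowed, and also under any particular rule for choosing them.*
2. *There is a single equation for which convergence from a given rational starting point is undecidable.*
3. *No computable function of $(A,B,b)$ bounds, for all equations whose Newton sequences all converge, the number of steps needed to come within distance $1$ of the solution.*

*Proof.* By symmetry, assume that $\theta<\pi/4$. Use the wedge clock, set all $c_g=0$, and let $\ell=(y_g-x_g)_1$ for the alarm $g$. The solution is $\xi_0=1$, $\xi=0$, $x_G=0$.

If $|\xi^k|<T$ for some $k\ge1$, then $\chi^{k+1}=0$. By (13) and (6), $x^{k+1}$ is then the solution.

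Consider a nonconvergent Newton sequence, so that $|\xi^k|\ge T$ for all $k\ge1$. By (7) and (13), the quantities $\mu,\zeta,\ell$ are $O(1)$, and

$$\big(1+a-a\kappa(1+\gamma)\big)\zeta=a\kappa(1+\gamma)T+O(\varepsilon).$$

Thus $\zeta\ge-O(\varepsilon)$, which forces $\zeta\ge T$ and $\mu\ge1/C$. After a shift of the time index, the clock ticks at all large times.

At even times, (7) also gives

$$T\le\zeta\le\lambda T+\frac{\varepsilon\ell}{1-a\gamma}.$$

Hence $\ell\ge-O(\varepsilon)$. At these times the alarm block equals $\mu e_1+O(\varepsilon)$. Therefore $\ell=\mu(V_{11}-1)+O(\varepsilon)$, where $V$ is its preceding Jacobian. It follows that $V_{11}\ge1-O(\varepsilon)>\gamma$. By Lemma 3.1, every point stored by the alarm while the clock ticks lies in $K$.

All denominators are $1$, so at a late even time the signals of the last layer are $\mu t$ with $t\in[0,1]^8$. Lemmas 3.3 and 3.1 now give $\varphi(f^n(t))\le0$ for all $n$. Thus $M$ is immortal.

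Conversely, for $t\in[0,1]^8$ define a starting point $x^0(t)$ as follows. The clock is at $(1,\lambda T)$, and gates in odd layers are at $e_1$. Each gate in an even layer is at $U(\alpha_g,1)$, where $\alpha_g$ is its numerator when the network has input $t$. While the clock ticks, $D/2$ interleaved computations then follow the orbit of $t$.

Suppose that $\varphi(f^n(t))<0$ for all $n$. Inductively, the alarm block always lies in $\operatorname{int}K$, so $\ell=0$ and $\xi^k=(-1)^k\lambda T$. No Newton sequence from $x^0(t)$ converges. Lemma 2.2 and Hooper's theorem give 1.

If instead $\varphi(f^n(t))>0$ for some $n$, the first part of the proof shows that every Newton sequence from $x^0(t)$ converges. Taking for $M$ one machine with undecidable halting problem gives 2.

For 3, rescale $b$ by $1/T$. When $M$ is immortal, the sequence above then stays at distance greater than $1$ from the solution. For a given $N$, Tarski's theorem decides whether every Newton sequence comes within distance $1$ in at most $N$ steps. A computable bound would therefore decide immortality. ∎

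For every $s>1/3$, the lower bound on $s$ in Theorem 5.1 holds for all sufficiently small angles. Together with Lemma 2.1, this shows that $1/3$ is the exact threshold of undecidability over the class of all circular cones.

### 5.2. All right-hand sides

We now use the ring clock. The next lemma shows that it cannot sustain an oscillation once one of its signs has settled.

**Lemma 5.2.** *Let $1\le n\le p$ and $|a_j|\le a$. Suppose that bounded sequences satisfy*

$$\rho_j^k=c_j^k+a_jV_{j-1}^{k-1}\rho_{j-1}^k,\qquad V_j^k\in\partial|\rho_j^k|,\qquad j\in\mathbb Z_n.$$

*If $n<p$, or if some coordinate of $\rho^k$ eventually has a constant strict sign, then $\operatorname{osc}(\rho)\le C\operatorname{osc}(c)$.*

*Proof.* Substitution around the ring gives

$$(1-P)\rho_i^k=c_i^k+\sum_{m=1}^{n-1}\Big(\prod_{l=1}^m a_{i-l+1}V_{i-l}^{k-1}\Big)c_{i-m}^k, \tag{14}$$

where $P=\prod_ja_jV_j^{k-1}$ satisfies $|P|\le a^n<1$. We use induction on $n$.

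Suppose first that coordinate $i$ eventually has a constant strict sign, so that $V_i^k$ is eventually constant. For $n=1$ the claim is immediate. For $n>1$, substitute equation $i$ into equation $i+1$. This gives a system of the same form and of length $n-1$. Induction bounds the oscillation of its coordinates, and (5) then bounds that of $\rho_i$.

Now let $n<p$. For small $\varepsilon$, we have $\sum_{m=1}^{n-1}a^m\le1-\delta$ with $\delta=a_*^{p-1}/2$. Take a limit point $\bar c$ of $c^k$ and an index $i$ with $|\bar c_i|=\|\bar c\|_\infty$. If $\delta|\bar c_i|>2\operatorname{osc}(c)$, then (14) shows that $\rho_i^k$ eventually has the sign of $\bar c_i$, and the first case applies. Otherwise $\limsup\|c^k\|\le C\operatorname{osc}(c)$, and (14) gives the bound directly. ∎

**Theorem 5.3.** *Let $\tan\theta$ be rational and $1/2<s\le1$. There is a fixed product of cones of dimensions one and three with the following property. From a Turing machine $M$ one can compute rational $A,B,b_0$ with $q(A,B)<s$ such that:*

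1. *if $M$ is mortal, every Newton sequence converges, for every $b\in\mathbb R^n$;*
2. *if $M$ is immortal, some Newton sequence for $b_0$ follows the standard rule and does not converge.*

*Consequently, convergence for all right-hand sides and starting points is an undecidable property of rational pairs with $q(A,B)<s$. This holds both with all choices of Jacobians allowed and under the standard rule.*

*Proof.* **Construction.** Take the ring clock with $p=D\ge100$ even and $a_*<s$. We use six *probes*:

$$(1,\pm T,0),\ (1,0,\pm T)\ \text{ on the boundary of }K,\qquad (-T,\pm1,0)\ \text{ on the boundary of }-K^*.$$

Put $K_v=K$ and $\omega_v=1$ for the first four. Put $K_v=-K^*$ and $\omega_v=-1$ for the last two.

The probes have the following property. If for each probe $v$ there is $\mu_v>0$ such that $z+\mu_vv$ lies within distance $\varrho$ of $K_v$, then

$$\|z\|\le C\varrho. \tag{15}$$

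Indeed, the supporting planes at the first four probes give $|z_2|,|z_3|\le Tz_1+C\varrho$. Those at the last two give $z_1+T|z_2|\le C\varrho$.

Consider the four windows of phases

$$W_m=\{25m+1,\dots,25m+18\},\qquad m=0,1,2,3.$$

Assign to layer $i$ a window containing neither $i$ nor $i+1$. Choose it from $W_0,W_2$ if $i$ is even, and from $W_1,W_3$ if $i$ is odd. Divide the window into six consecutive triples, one for each probe. For every gate of the layer, replace the resting vectors on the triple belonging to $v$ by

$$v,\quad v,\quad v+e_1.$$

We call this a *test* with sign $\omega_v$. Its phase is the last phase of the triple.

The alarm has one further test, with sign $1$ and phase $0$. Its vectors at phases $p-2,p-1,0$ are $\varepsilon e_1,0,e_1$. The last two are its storing and reading vectors.

Define the feedback by

$$\ell_j=\sum_{\text{tests of phase }j}(\omega\,y_g-x_g)_1,$$

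where $g$ and $\omega$ are the gate and the sign of the test. No test has phase $20$, so $\ell_{20}=0$. By (12), $q(A,B)<s$ for small $\varepsilon$. Let $b_0$ be given by $c=(1-a)\mathbf1$ and all $c_g=0$.

We will use the following observation twice.

> **(∗)** Suppose that the clock ticks at time $k$, and that at time $k-1$ all resting and reading gates lie in $\operatorname{int}K$. If the phase of $k$ is in the window of $g$, then $x_g^k=c_g+\mu_kv_{g,k}$.

To see this, let $g$ lie in layer $i$. The gates feeding $g$ are not in their own window at time $k-1$. Nor are they storing, since $k\not\equiv i$. Their Jacobians are therefore $I$, and their signals vanish at time $k$. Also $\chi_i^k=0$, so $\hat\alpha_g=\hat\beta_g=0$.

**Proof of 1.** Take any right-hand side and any nonconvergent Newton sequence. We show that $M$ is immortal. All statements below concern sufficiently large $k$.

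*Step 1: normalization.* Write $c^k=c+\varepsilon(I-aZ)\ell^k$. From (5) and (11),

$$\operatorname{osc}(x_G)\le C\operatorname{osc}(\rho),\qquad \operatorname{osc}(c^k)\le C\varepsilon\operatorname{osc}(\rho).$$

Hence $\operatorname{osc}(\rho)>0$. By Lemma 5.2, no coordinate of $\rho^k$ eventually has a constant strict sign.

By (14), $\|\rho^k\|\le C\|c^k\|$. We may therefore multiply the sequence and the right-hand side by a positive number so that $\limsup\|c^k\|_\infty=1$. All oscillations are then $O(1)$, and

$$c^k=\bar c+O(\varepsilon),\qquad\|\bar c\|_\infty=1.$$

*Step 2: the clock ticks.* Say that $i$ *dissents* at time $k$ if $\bar c_i\rho_i^k\le0$. By Step 1, every index dissents infinitely often.

Apply (14) when an index with $|\bar c_i|=1$ dissents. This gives

$$1\le\sum_{m=1}^{p-1}a^m|\bar c_{i-m}|+O(\varepsilon).$$

The weights have sum $1+O(\varepsilon^2)$. Consequently $\bar c_j=\nu_j+O(\varepsilon)$ with $\nu_j=\pm1$, for every $j$.

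Whenever an index $i$ dissents at time $k$, (14) now forces

$$\nu_iV_{i-1}^{k-1}\cdots V_{i-m}^{k-1}\nu_{i-m}=-1+O(\varepsilon),\qquad 1\le m<p.$$

Equivalently,

$$V_{i-1}^{k-1}=-\nu_{i-1}\nu_i+O(\varepsilon),\qquad V_j^{k-1}=\nu_j\nu_{j+1}+O(\varepsilon)\quad(j\ne i-1,i). \tag{16}$$

If distinct indices $i,i'$ dissented simultaneously, (16) would require both $i-1=i'$ and $i'-1=i$, which is impossible. So at most one index dissents at each time. In particular $V_j^{k-1}=\nu_j$, except possibly at one dissenting index $j=l$.

For an index $i$ dissenting at time $k$, (16) now has two consequences:

* $\nu_j=1$ for all $j\notin\{i,i+1,l+1\}$;
* if $\nu_i=1$, then $l$ exists and equals $i-1$.

Thus at most three signs are negative. Suppose that $\nu_j=-1$. Choose $i\ne j-1$ with $\nu_i=1$. When $i$ dissents, the two consequences give $j\in\{i,i+1\}$, a contradiction. Hence all $\nu_j=1$.

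It follows that a dissent of $i$ at time $k$ is preceded by a dissent of $i-1$ at time $k-1$. Dissents occur at arbitrarily late times, so exactly one occurs at each large time, and it moves around the ring. Shift the time index so that $\rho_{k+1}^k\le0$ and the other entries of $\rho^k$ are positive. The clock then ticks. By (14) and (16),

$$\mu_k=\mu+O(\varepsilon),\qquad\mu=\frac4{1+a^p}.$$

*Step 3: every test is passed.* Use (9) together with $\mu_k\le2\rho_k^k$ and $\rho_{k+1}^k\le0$. We obtain

$$h_{k+1}^k\le\frac{a\mu_k}{1-a^p}\le\lambda h_k^k=h_k^k+O(\varepsilon^2).$$

Sum this over a period beginning at a time $J\equiv20$. The constant part of $h$ cancels. Since $\ell_{20}=0$, the result is

$$\sum_{k=J+1}^{J+p-1}\big(\ell_k^k-\ell_k^{k-1}\big)\ge-O(\varepsilon). \tag{17}$$

The signals have oscillation $O(1)$. So (11) gives constant vectors $\bar x_g$ with

$$x_g^k=\bar x_g+\mu v_{g,k}+O(\varepsilon). \tag{18}$$

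For a test ending at time $k$, this implies

$$x_g^{k-1}-x_g^{k-2}=O(\varepsilon),\qquad x_g^k-x_g^{k-1}=\mu e_1+O(\varepsilon).$$

By (4), the contribution of the test to (17) is

$$\mu\big(\omega\,(V_g^{k-1})_{11}-1\big)+O(\varepsilon).$$

This estimate is uniform in $\bar x_g$, however large that vector may be.

Each main term is nonpositive. Hence (17) forces $\omega(V_g^{k-1})_{11}\ge1-O(\varepsilon)$ for every test. By Lemma 3.1, $x_g^{k-1}\in K_v$ at each probe test, and the point stored by the alarm lies in $K$.

*Step 4: all $c_g$ vanish.* By (15) and (18), $\bar x_g=O(\varepsilon)$. Resting and reading gates therefore lie in $\operatorname{int}K$. Now (∗) shows that the point examined by each probe test has the exact form $c_g+\mu_vv$ with $\mu_v>0$. Applying (15) again, this time with $\varrho=0$, gives $c_g=0$.

*Step 5: the computation is exact.* Lemma 3.3 now applies to all gates. At a late time of phase $0$, the signals of the last layer are $\mu_kt$ with $t\in[0,1]^8$. During the following periods the alarm stores positive multiples of $U(\varphi(f^n(t)),1)$, $n\ge0$. These lie in $K$ by Step 3. Hence $\varphi(f^n(t))\le0$ for all $n$, and $M$ is immortal.

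**Proof of 2.** Choose $t$ with $\varphi(f^n(t))<0$ for all $n$. For the right-hand side $b_0$ we have $h=\mathbf1+\varepsilon\ell$. Start with $\rho_1<0$ and the other $\rho_j>0$. Start the gates of layer 0 at $U(\alpha_g(t),1)$ and all other gates at $e_1$. Use the standard rule.

We claim that the following hold at every time $k$:

* $\rho_{k+1}^k<0$, and the other entries of $\rho^k$ are positive;
* resting and reading gates lie in $\operatorname{int}K$;
* storing gates hold the values of the computation along the orbit of $t$;
* a gate in either of the first two phases of a test has Jacobian $\omega I$.

They hold at time $0$. Assume them at time $k-1$. The last property gives $\ell_k^k=\ell_{k+1}^k=0$. By (10) and (13), the clock ticks at time $k$, and

$$\rho_{k+1}^k=1-\lambda<0,\qquad \rho_{k+m}^k=1-\lambda a^{m-1}+O(\varepsilon)>0\quad(2\le m\le p).$$

Equations (11) and (13) give the second property, and Lemmas 3.1 and 3.3 give the third.

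For the fourth, (∗) shows that a gate in the first two phases of a probe test equals $\mu_kv$. The standard rule assigns it the Jacobian $\omega_vI$. At phase $p-2$ the alarm receives zero signals and equals $\varepsilon\mu_ke_1\in\operatorname{int}K$. At phase $p-1$ it lies in $\operatorname{int}K$ because $\varphi(f^n(t))<0$. This completes the induction.

Each $\rho_j$ thus takes both values $1-\lambda<0$ and $(1-a^p)/(1+a^p)>0$ infinitely often, so the sequence does not converge. The final assertion of the theorem follows from Hooper's theorem. ∎

## 6. Concluding remarks

On the product of cones in Theorem 5.3, no first-order formula with rational coefficients in the entries of $A$ and $B$ characterizes convergence for all $b$ and all starting points. This excludes every finite list of rational polynomial conditions on singular values or minors, and every criterion given by a fixed system of linear matrix inequalities with rational polynomial data. A sufficient condition of such a kind must miss some convergent pairs.

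The results also apply to complementarity problems. If $q(A,B)<1$, then $H=(A-B)^{-1}(A+B)$ has positive definite symmetric part. Multiplying (1) by $(A-B)^{-1}$ gives the normal equation

$$H\Pi_{\mathcal L_\theta}(x)+x-\Pi_{\mathcal L_\theta}(x)=(A-B)^{-1}b,$$

which has the same Newton sequences. Taking $\theta=\pi/4$, Theorems 4.1 and 5.3 therefore hold for the undamped semismooth Newton method on the normal equations of strongly monotone second-order cone linear complementarity problems.

All results assume exact arithmetic and use many cones. The nonconvergent sequence in Theorem 5.3 passes through boundary points of the cones and uses the standard rule there, whereas Theorems 4.1 and 5.1 do not depend on the rule. We have not determined the threshold of undecidability for each individual angle, or whether a single circular cone suffices.
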